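# Decomposition of Probabilities of Causation with the Fewest Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of necessity and sufficiency (PNS) involves two counterfactual outcomes of the same subject. Its known path decompositions involve three, four, and five outcomes for one, two, and three mediators. We show that this growth is unavoidable. We consider any acyclic graph with real-valued mediators and $n$ paths from treatment to outcome, and all decompositions whose components are population averages of subject-level scores.

If a path that can never bring about the event receives no credit, the least number of outcomes whose joint distributions identify a decomposition is exactly $\lceil\log_2 n\rceil+2$. If each subject violates monotonicity at most $\rho$ times as paths are switched on, it is exactly $\min\{2\rho+1,\lceil\log_2 n\rceil+2\}$. One definition, based on binary search, attains all these values.

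We also show that, in the worst case, bounds cannot replace identification. For large $n$, take any nonnegative decomposition that gives no credit to inert paths and is defined through events involving at most $\exp(n^{1/10})$ outcomes each. Then there are two models with PNS equal to one that agree on all joint distributions of $c\log n$ outcomes, for an absolute constant $c>0$, while some set of paths carries almost all of the PNS in one and almost none in the other.

## 1 Introduction

Probabilities of causation (PoC) quantify whether a treatment was responsible for an outcome (Tian and Pearl, 2000; Pearl, 2009; Kawakami et al., 2024). Their mediation analysis asks by which route it acted (Rubinstein et al., 2024).

Kawakami and Tian (2025a) split the probability of necessity and sufficiency (PNS) into a direct and an indirect part, using events that involve three counterfactual outcomes. Kawakami and Tian (2025b) split it along the four paths of a two-mediator graph using four outcomes, and proposed definitions with five outcomes for three mediators. They noted that the two-outcome quantities suggested by Pearl's (2001) path deactivation do not add up to PNS. Yan et al. (2026) report the same failure for direct and indirect harm.

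The number of outcomes matters because ordinary data reveal only one per subject. Their dependence must come from assumptions or from repeated measurement. Kawakami and Tian (2025b) obtain it from monotonicity, and leave open both a decomposition for arbitrary graphs and bounds without monotonicity. We address these problems through three questions:

> **(Q1).** *Can PNS be decomposed along all paths of an arbitrary acyclic graph?*
>
> **(Q2).** *If we are free to choose the definition, how many outcomes of one subject must be considered jointly?*
>
> **(Q3).** *With fewer outcomes, are informative bounds guaranteed?*

(Q1) is easy once the two-mediator definition is recognized as a binary search. Our main results concern (Q2) and (Q3). They apply to graphs with real-valued mediators and $n$ paths, and to decompositions that average subject-level scores.

Theorem 4.1 answers (Q2) exactly. Among decompositions that credit only paths able to bring about the event, the minimum is $\lceil\log_2n\rceil+2$. For $k$ fully connected mediators this is $k+2$, so the counts three, four, and five cannot be improved. The theorem also gives the exact minimum under each of a sequence of assumptions that runs from monotonicity to no restriction.

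Theorem 5.1 answers (Q3) negatively for large graphs. It covers every nonnegative decomposition that ignores inert paths and is defined through events with at most $\exp(n^{1/10})$ outcomes. Even given all joint distributions of $c\log n$ outcomes, the sharp bounds on the share of some set of paths can be essentially $[0,1]$.

Earlier obstructions are of a different kind. Path-specific mean effects (Daniel et al., 2015) and Shapley-type path attributions (Wang et al., 2021) are signed contrasts of single outcomes. Their identification is obstructed by recanting witnesses (Avin et al., 2005), which concern counterfactuals of the mediators. Our obstruction remains when all counterfactuals of the mediators are known. Existing bounds with mediators (Dawid et al., 2019; Shu et al., 2026) treat a given estimand, whereas our theorems range over definitions.

The proofs use tools from computational complexity. Binary search for a relevant variable is classical (Blum et al., 1995). We reduce Theorem 4.1 to the degree of the induction principle (Buss and Pitassi, 1998), which is governed by reversible pebbling (Bennett, 1989; de Rezende et al., 2021). Theorem 5.1 rests on a branching-process inequality for nonnegative polynomials. It is related to lower bounds for ordered search (Ambainis, 1999; Høyer et al., 2002; Bun and Voronova, 2023).

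## 2 Backgrounds and Notations

We write $\mathbb I(\cdot)$ for an indicator and $\preceq$ for a total order on the outcome domain. We fix treatment values $x'\ne x$ and a threshold $y$ such that both $Y\prec y$ and $y\preceq Y$ are possible. Pre-treatment covariates are held fixed and omitted.

**Structural causal models (SCM).** Let $G$ be a directed acyclic graph on a treatment $X$, mediators, and an outcome $Y$. Every mediator lies on a directed path from $X$ to $Y$. An SCM on $G$ consists of equations $V:=f_V(\mathrm{PA}_V,U_V)$ and a distribution of the exogenous variables (Pearl, 2009). Mediators are real-valued unless stated otherwise. We identify a *subject* $u$ with its mechanisms $f_V(\cdot,u_V)$ for the mediators and the outcome.

A *counterfactual of $V$* is an expression $f_V((t_P)_{P\in\mathrm{PA}_V},U_V)$, where each $t_P$ is a constant or a counterfactual of $P$. This covers factual values, potential outcomes, and nested counterfactuals.

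**Path interventions.** Let $S$ be a set of directed paths from $X$ to $V$. The counterfactual $V^S$ receives $x$ along the paths in $S$ and $x'$ along the others (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). Formally, $X^S=x$ if $S$ contains the trivial path, $X^\emptyset=x'$, and
$$V^S=f_V\big((P^{S_P})_{P\in \mathrm{PA}_V},U_V\big),$$
where $S_P$ contains the paths to $P$ whose extension by $P\to V$ lies in $S$.

Let $\Pi$ be the set of directed paths from $X$ to $Y$, and let $n=|\Pi|\ge1$. The *response function* of a subject is
$$F_u(S)=\mathbb I\big(y\preceq Y^S(u)\big),\qquad S\subseteq\Pi .$$
A path $\pi$ is *inert* for $u$ if $F_u(S\cup\{\pi\})=F_u(S)$ for all $S$. It *helps* $u$ if $F_u(S)=0$ and $F_u(S\cup\{\pi\})=1$ for some $S$.

**Probabilities of causation.** The total PNS (Kawakami et al., 2024) is
$$\text{T-PNS}=\mathbb P(Y_{x'}\prec y\preceq Y_x)=\mathbb E\big[(1-F_U(\emptyset))F_U(\Pi)\big].$$

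## 3 Path-Specific PNS in an Arbitrary Graph

We first specify the class of definitions under study.

**Definition 3.1 (Attribution).** An *attribution* assigns a bounded measurable score $a_\pi(u)$ to each path and subject. Its *components* are $\Phi_\pi=\mathbb E[a_\pi(U)]$. For $A\subseteq\Pi$, let $a_A=\sum_{\pi\in A}a_\pi$ and $\Phi_A=\sum_{\pi\in A}\Phi_\pi$. We consider the following properties.

> **(A1).** *Decomposition:* $a_\Pi(u)=(1-F_u(\emptyset))F_u(\Pi)$.
>
> **(A2).** *Nonnegativity:* $a_\pi(u)\ge0$.
>
> **(A3).** $a_\pi(u)=0$ *if $\pi$ is inert for $u$.*
>
> **(A3′).** $a_\pi(u)=0$ *if $\pi$ does not help $u$.*

Probabilities of events in the $Y^S$, and their linear combinations, are components of attributions. On populations with finitely many subject types, so is every measure that averages correctly when subpopulations are pooled. Our lower bounds use only such populations.

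(A3) is a sharp null criterion in the spirit of Miles (2023) and Díaz (2024). (A3′) is its one-sided version: a path that can never bring about the event is not credited with causing it.

Number the paths $\pi_1,\dots,\pi_n$ in any order. Put $S_i=\{\pi_1,\dots,\pi_i\}$ and $Z_i=F_U(S_i)$ for $0\le i\le n$. For each $\ell\in\{1,\dots,n\}$, start from $(i,j)=(0,n)$. While $j-i>1$, compute $h=\lfloor(i+j)/2\rfloor$, and replace $j$ by $h$ if $\ell\le h$ and $i$ by $h$ otherwise. Let $H_\ell$ consist of $0$, $n$, and the midpoints $h$ computed.

**Definition 3.2 (Path-specific PNS).**
$$\mathrm{PNS}^{\pi_\ell}=\mathbb P\big(Z_h=\mathbb I(h\ge\ell)\text{ for all }h\in H_\ell\big).$$

The score of $\pi_\ell$ is the indicator of this event. A version with evidence is obtained by conditioning.

**Proposition 3.1.** *Definition 3.2 satisfies (A1), (A2), (A3), and (A3′). In particular, $\text{T-PNS}=\sum_{\pi\in\Pi}\mathrm{PNS}^\pi$. Each component involves at most $\lceil\log_2n\rceil+2$ outcomes.*

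For two mediators $M\to N$, order the paths as
$$X\to M\to Y,\quad X\to M\to N\to Y,\quad X\to N\to Y,\quad X\to Y.$$
Then $Y^{S_1}=Y_{x',M_x,N_{x',M_{x'}}}$, $Y^{S_2}=Y_{x',M_x}$, and $Y^{S_3}=Y_{x',M_x,N_{x,M_x}}$. Definition 3.2 gives exactly the four quantities of Kawakami and Tian (2025b).

**Remark.** Simpler quantities exist, but each loses a property.

- The path-deactivation score $(1-F_u(\emptyset))F_u(\{\pi\})$ involves two outcomes and violates (A1).
- The score $(1-Z_0)Z_n(Z_\ell-Z_{\ell-1})$ is a difference of three-outcome terms. It satisfies (A1) and (A3), but violates (A2) and (A3′).
- Rescaling the numbers $\mathbb P(Z_{\ell-1}=0,Z_\ell=1)$ to sum to T-PNS uses only pairs of outcomes. The result does not average correctly over subpopulations.

## 4 Identification of Path-Specific PNS

We now determine how much counterfactual information a decomposition needs.

**Definition 4.1 (Order).** Two SCMs *agree on $r$ outcomes* if they give the same joint distribution to every finite collection of counterfactuals that contains at most $r$ counterfactuals of $Y$. The *order* of an attribution on a class of SCMs is the least $r$ such that any two SCMs in the class that agree on $r$ outcomes have the same components. It is infinite if there is no such $r$.

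Agreement on one outcome already includes the observational distribution, all interventional distributions, the distribution of every $Y^S$, and the joint distribution of all counterfactuals of the mediators. Order is a property of the estimand and does not depend on the formula used to write it.

**Identification assumption.** A *reversal* in a binary sequence is a $1$ immediately followed by a $0$. We grade violations of monotonicity by counting reversals, as Markov (1958) did for Boolean functions. Let $\rho\in\{0,1,2,\dots,\infty\}$.

**Assumption 4.1 (At most $\rho$ reversals).** For almost every subject, the values of $F_u$ along any increasing chain of subsets of $\Pi$ have at most $\rho$ reversals.

The case $\rho=0$ is monotonicity: switching on a path never prevents the event. The case $\rho=\infty$ is no restriction.

**Theorem 4.1 (Minimum order).** *Let $G$ have real-valued mediators and $n$ paths. On the SCMs satisfying Assumption 4.1, every attribution satisfying (A1) and (A3′) has order at least*
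$$\min\big\{2\rho+1,\ \lceil\log_2n\rceil+2\big\}.$$
*Definition 3.2 has exactly this order, for every $\rho$ and every numbering of the paths. The lower bound also holds if the exogenous variables are required to be independent.*

The lower bound allows negative scores. It needs (A1) and (A3′) only for subjects with at most $\rho$ reversals.

Under monotonicity, single outcomes suffice:
$$\mathrm{PNS}^{\pi_\ell}=\mathbb P(Y^{S_{\ell-1}}\prec y)-\mathbb P(Y^{S_\ell}\prec y).$$
Each permitted reversal costs two more outcomes, until the cost of the full search is reached. For example, with two mediators and $\rho=1$, the identity $Z_0(1-Z_1)Z_2(1-Z_4)=0$ gives
$$\mathrm{PNS}^{X\to M\to Y}=\mathbb E[Z_1Z_2Z_4-Z_0Z_1Z_2-Z_0Z_2Z_4+Z_0Z_2].$$

Without restrictions, two paths already require three outcomes. Thus no choice of two-outcome scores satisfying (A3′) can repair the failures of additivity mentioned in Section 1. With $k$ ordered mediators and all edges present, $n=2^k$ and the minimum order is $k+2$.

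**Estimation.** The order is also the number of times a subject must be measured. Suppose that a subject can be rerun and that the inputs of each mechanism can be set separately. This is possible for simulators and for neural networks (Goldowsky-Dill et al., 2023).

**Proposition 4.1.** *Let $G$ have real-valued mediators and $n$ paths.*

*(1) For a suitable numbering of the paths, the scores in Definition 3.2 can be determined with at most $\lceil\log_2n\rceil+2$ runs per subject, each evaluating every mechanism at most once. With $T$ independent subjects, the empirical frequencies estimate all $n$ components within $\sqrt{2\log(2/\delta)/T}$, with probability at least $1-\delta$.*

*(2) If a design always measures the outcome fewer than $\lceil\log_2n\rceil+2$ times per subject, it cannot consistently estimate, in all SCMs, any attribution satisfying (A1) and (A3′). This includes adaptive designs.*

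## 5 Bounds on Path-Specific PNS

Theorem 4.1 leaves two possibilities open. A nonnegative decomposition might have small order under the weaker criterion (A3). Alternatively, a few outcomes might bound the components closely without identifying them. The next theorem excludes the first, and excludes the second for a wide class of definitions.

**Theorem 5.1 (Almost vacuous bounds).** *There is an absolute constant $n_0$ with the following property. Let $G$ have real-valued mediators and $n\ge n_0$ paths. Let an attribution satisfy (A1), (A2), and (A3), and have order at most $\exp(n^{1/10})$ on all SCMs. Then there are a set $A\subseteq\Pi$ and two SCMs with independent exogenous variables such that:*

1. *T-PNS equals $1$ in both;*
2. *they agree on $\lfloor(\log_2n)/1000\rfloor$ outcomes;*
3. *$\Phi_A\ge1-n^{-1/200}$ in the first, and $\Phi_A\le n^{-1/200}$ in the second.*

*In particular, the minimum order of an attribution satisfying (A1), (A2), and (A3) is $\Theta(\log n)$.*

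The restriction on the order is mild. For large $n$, it holds for every rule that inspects the $n+1$ outcomes along an ordering of the paths, such as crediting the first or the last crossing. It also holds for any average of such rules over orderings.

Fréchet inequalities, which Kawakami and Tian (2025b) suggest as a route to bounds, use one outcome at a time. Theorem 5.1 applies to them and to every other method based on at most $\lfloor(\log_2n)/1000\rfloor$ outcomes at a time. It is a worst-case statement, and particular distributions may still give useful bounds.

**Remark.** We have not optimized the constants. For Definition 3.2 with $n=2^k$ and $k\ge1$, they can be greatly improved. Let $F(S)=z_{|S|}$, where $z_0=0$, $z_n=1$, and every midpoint that can occur at step $j$ of the search has the same value $b_j$. The bits $b_1,\dots,b_k$ correspond bijectively to the credited path. Draw them uniformly with even parity in one population and with odd parity in the other. The two populations agree on $k-1$ outcomes (Lemma A.1) and credit disjoint sets of paths.

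Binary mediators carry less information, and the relevant count changes.

**Corollary 5.1 (Binary mediators).** *Suppose that all mediators are binary and that $Y$ has $d$ parents. Under Assumption 4.1, the minimum order subject to (A1) and (A3′) is $\min\{2\rho+1,\lceil\log_2d\rceil+2\}$. Theorem 5.1 holds with $d$ in place of $n$.*

Taking the mediators to be parallel copies of $X$, the corollary also covers apportioning the joint PNS of $d$ simultaneous exposures, or of $d$ changed features of a classifier.

## 6 Numerical Examples

We illustrate the results by exact calculation for two mediators.

**Setting.** Let $x'=0$, $x=1$, $y=1$, and
$$M:=X,\qquad N:=X+M,\qquad Y:=z_{X+M+N},$$
where the string $z=z_0z_1z_2z_3z_4$ is exogenous and $z_t=0$ for other values of $t$. Then $Y^S=z_{|S|}$. We compare four populations.

- In I, $z$ is $00001$ or $01111$ with equal probability.
- In II, $z$ is $01011$ or $00101$ with equal probability.
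- In III and IV, $z_3=0$ and the other four bits are uniform with even and odd parity, respectively.

**Results.**

| Quantity | I | II | III | IV |
|---|---|---|---|---|
| T-PNS | 1 | 1 | 1/4 | 1/4 |
| $\mathrm{PNS}^{X\to M\to Y}$ | 1/2 | 0 | 0 | 1/8 |
| $\mathrm{PNS}^{X\to M\to N\to Y}$ | 0 | 1/2 | 1/8 | 0 |
| $\mathrm{PNS}^{X\to N\to Y}$ | 0 | 1/2 | 0 | 0 |
| $\mathrm{PNS}^{X\to Y}$ | 1/2 | 0 | 1/8 | 1/8 |

Populations I and II agree on one outcome. Population I is monotone, and each subject in II has one reversal. The paths through $N$ carry none of the PNS in I and all of it in II.

Populations III and IV agree on three outcomes and still have different decompositions. By Theorem 4.1, every definition satisfying (A1) and (A3′) has such a pair of SCMs.

## 7 Conclusion

We defined path-specific PNS for arbitrary acyclic graphs. For real-valued mediators, the definition needs the fewest counterfactual outcomes among all attributions satisfying (A1) and (A3′), under any bound on the number of reversals. For large graphs and the nonnegative attributions of Theorem 5.1, a small constant fraction of the unrestricted minimum can leave the decomposition almost entirely undetermined.

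Two questions remain open. We do not know the exact minimum order under (A1), (A2), and (A3). We also do not know whether the restriction on the order can be removed from Theorem 5.1.

# Appendix

## A Reduction to Polynomials

We view a function $F:2^\Pi\to\{0,1\}$ as a point of a Boolean cube, with one coordinate $F(S)$ for each $S\subseteq\Pi$. Polynomials on a Boolean cube are taken to be multilinear.

Two distributions on a cube are *$r$-equivalent* if they have the same marginal on every set of at most $r$ coordinates. Equivalently, every polynomial of degree at most $r$ has the same expectation under both.

**Lemma A.1.** *For each $F$ there is a subject $u_F$ with response function $F$, such that $r$-equivalent distributions of $F$ give SCMs that agree on $r$ outcomes. These SCMs have independent exogenous variables.*

*Proof.* Give the $i$-th edge of $G$ the coefficient $2^{2^i}$. Let each mediator be the corresponding linear combination of its parents, with $X$ entering through $\mathbb I(X=x)$. Distinct paths have distinct edge sets, so their products of coefficients are distinct powers of two.

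For a mediator $P$, the value $P^{S_P}$ is the sum of these products over $S_P$, and hence determines $S_P$. The vector $v(S)=(P^{S_P})_{P\in\mathrm{PA}_Y}$ therefore determines $S$.

Fix $y_0\prec y$. Let the outcome mechanism of $u_F$ return $y$ at each $v(S)$ with $F(S)=1$, and $y_0$ at every other input. Take $U_Y=F$, and let $X$ be an independent fair choice between $x'$ and $x$.

Given $X$, every counterfactual of a mediator is constant. Every counterfactual of $Y$ is either constant or a fixed function of one coordinate of $F$. The claim follows. ∎

The next lemma is standard; see Bogdanov et al. (2016).

**Lemma A.2.** *For a real function $f$ on a nonempty subset $\mathcal C$ of a finite Boolean cube,*
$$\max_{\mu,\nu}\big(\mathbb E_\mu f-\mathbb E_\nu f\big)=2\min_{\deg p\le r}\ \max_{\mathcal C}|f-p|,$$
*where $\mu,\nu$ range over $r$-equivalent distributions on $\mathcal C$.*

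*Proof.* By duality of the $\ell_\infty$ and $\ell_1$ norms, the minimum equals the maximum of $\langle f,\lambda\rangle$ over all $\lambda$ that annihilate the polynomials of degree at most $r$ and satisfy $\|\lambda\|_1\le1$. Such a $\lambda$ has total mass zero. These vectors are therefore exactly those of the form $(\mu-\nu)/2$ with $\mu,\nu$ $r$-equivalent. ∎

Let $\mathcal C_\rho$ be the set of $F$ with at most $\rho$ reversals along every chain. The two lemmas give the following.

**Lemma A.3.** *If an attribution has order at most $r$ under Assumption 4.1, even just among SCMs with independent exogenous variables, then each map $F\mapsto a_\pi(u_F)$ coincides on $\mathcal C_\rho$ with a polynomial of degree at most $r$.*

## B Proofs for Sections 3 and 4

**Proof of Proposition 3.1.** On the event $\{Z_0=0,Z_n=1\}$, run a binary search that keeps an interval $(i,j)$ with $Z_i=0$ and $Z_j=1$. It stops at some $(\ell-1,\ell)$ after at most $\lceil\log_2n\rceil$ queries. It stops there exactly on the event in Definition 3.2. These events therefore partition $\{Z_0=0,Z_n=1\}$. On the $\ell$-th event, $Z_{\ell-1}=0$ and $Z_\ell=1$, so $\pi_\ell$ helps. ∎

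We use two facts repeatedly. First, passing to a subsequence cannot increase the number of reversals. Second, suppose that we choose a monomial of maximum degree in a nonzero polynomial and fix all variables outside it. That monomial keeps its coefficient, so the polynomial does not vanish identically on the resulting subcube.

**Lemma B.1.** *A polynomial of degree at most $2\rho+1$ that vanishes on $\mathcal C_\rho$ is zero.*

*Proof.* Otherwise, mark the $s\le2\rho+1$ sets that occur in a monomial of maximum degree. List all subsets of $\Pi$ by nondecreasing size. Give each unmarked set the parity of the number of marked sets before it.

Whatever values the marked sets take, the list has at most $\lfloor s/2\rfloor\le\rho$ reversals. Every chain is a subsequence of the list. The whole subcube thus lies in $\mathcal C_\rho$, a contradiction. ∎

For $\pi\notin S$, put
$$g_{\pi,S}(F)=(1-F(S))\,F(S\cup\{\pi\}).$$
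Let $\mathcal D_\pi$ be the set of $F$ on which all the $g_{\pi,S}$ vanish. These are the response functions for which $\pi$ does not help.

**Lemma B.2.** *If $p$ has degree at most $r\le2\rho$ and vanishes on $\mathcal C_\rho\cap\mathcal D_\pi$, then*
$$p=\sum_{S\not\ni\pi}g_{\pi,S}\,q_S,\qquad \deg q_S\le r-2.$$

*Proof.* Apply the identity $F(S)F(S\cup\{\pi\})=F(S\cup\{\pi\})-g_{\pi,S}$ repeatedly. This writes $p$ as a sum of the required form plus a remainder $p'$ of degree at most $r$. No monomial of $p'$ contains both $F(S)$ and $F(S\cup\{\pi\})$ for any $S\not\ni\pi$. The remainder vanishes on $\mathcal C_\rho\cap\mathcal D_\pi$, and we show that it is zero.

Suppose not, and take a monomial of maximum degree $s\le2\rho$. Since $p'$ vanishes at $F\equiv0$, we have $s\ge1$. It suffices to construct a subcube of $\mathcal C_\rho\cap\mathcal D_\pi$ whose free variables are exactly those of this monomial.

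*Construction.* List the sets $S\not\ni\pi$ by nondecreasing size. An element of $\mathcal D_\pi$ amounts to assigning each listed set a *level* $0$, $1$, or $2$. The levels mean that $(F(S),F(S\cup\{\pi\}))$ equals $(0,0)$, $(1,0)$, or $(1,1)$, respectively.

- If $F(S)$ occurs in the monomial, mark $S$ with type $0$ and let its level range over $\{0,1\}$.
- If $F(S\cup\{\pi\})$ occurs, mark $S$ with type $2$ and let its level range over $\{1,2\}$.

If $s$ is odd, append a fictitious marked entry to the list. Cut the list into $\lceil s/2\rceil\le\rho$ consecutive blocks with two marked entries each.

In a block whose marks have types $e$ and $e'$, give the unmarked entries level $e$ before the first mark, level $1$ between the marks, and level $e'$ after the second. For all values of the free variables, the levels in the block have the form
$$e\cdots e\ \ 1\cdots1\ \ e'\cdots e',$$
where runs may be empty.

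*Counting reversals.* Along an increasing chain, the sets $S\setminus\{\pi\}$ move weakly forward in the list. Levels $0$ and $2$ are read as the values $0$ and $1$. Level $1$ is read as $1$ before $\pi$ is added and as $0$ afterwards.

Choose a block $B$ such that all earlier blocks are read before $\pi$ is added and all later blocks afterwards. In each earlier block, the ones form at most one run, so at most one reversal starts there. In each later block, the zeros form at most one run, so at most one reversal ends there.

Every other reversal lies within $B$. The values read in $B$ consist of a constant run, then ones, then zeros, then a constant run. They contain at most one reversal.

The chain therefore has at most one reversal per block, and the subcube lies in $\mathcal C_\rho$. ∎

The next lemma is the degree bound for the induction principle (Buss and Pitassi, 1998). To obtain the exact constant, we follow the pebbling correspondence of de Rezende et al. (2021) and reprove the pebbling bound of Li et al. (1998) and Chung et al. (2001).

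**Lemma B.3.** *Let $r\ge2$. If*
$$w_0(1-w_n)=\sum_{\ell=1}^n w_{\ell-1}(1-w_\ell)\,q_\ell(w)$$
*on $\{0,1\}^{n+1}$ with $\deg q_\ell\le r-2$, then $n\le2^{r-2}$.*

*Proof.* Consider the following game on positions $0,\dots,n$. Position $0$ is permanently occupied, and the others start empty. A move adds or removes a pebble at $\ell\ge1$, provided that $\ell-1$ is occupied. At most $b$ pebbles may be on positive positions at any time. Moves are reversible.

Take $b=r-1$ and write $w_T=\prod_{i\in T}w_i$. Define a linear functional by $\Lambda(w_T)=1$ if $T$ is a reachable set of occupied positions, and $\Lambda(w_T)=0$ otherwise.

For $|R|\le r-2$ and $T=R\cup\{\ell-1\}$, we have $w_{\ell-1}(1-w_\ell)w_R=w_T-w_{T\cup\{\ell\}}$. Both sets have size at most $r$, so either both are reachable or neither is. Thus $\Lambda$ annihilates the right side of the identity. Since $\Lambda(w_0)=1$, the set $\{0,n\}$ is reachable.

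We prove by induction on $b$ that no pebble ever lies beyond $2^b-1$, and that the leftmost pebble, if any, is at most $2^{b-1}$. For $b=0$ there are no pebbles.

Let $b\ge1$, and let a reachable configuration have leftmost pebble $t$. Undo the moves until this pebble is first removed. Meanwhile, positions $1,\dots,t-1$ start empty, hold at most $b-1$ pebbles, and end with $t-1$ occupied. By induction, $t\le2^{b-1}$.

It follows that at most $b-1$ pebbles ever lie beyond $2^{b-1}$. Their moves are legal in the game with origin $2^{b-1}$. By induction, they never pass $2^{b-1}+2^{b-1}-1$. This completes the induction.

Applying the bound on the leftmost pebble to $\{0,n\}$ gives $n\le2^{r-2}$. ∎

**Proof of Theorem 4.1.** *Upper bound.* Proposition 3.1 gives order at most $\lceil\log_2n\rceil+2$. For finite $\rho$, Assumption 4.1 implies
$$Z_{i_1}(1-Z_{i_2})\cdots Z_{i_{2\rho+1}}(1-Z_{i_{2\rho+2}})=0\qquad(i_1<\dots<i_{2\rho+2}).$$
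This expresses every monomial of degree at least $2\rho+2$ through monomials of lower degree. Hence each score in Definition 3.2 almost surely equals a fixed polynomial of degree at most $2\rho+1$ in $Z_0,\dots,Z_n$. Its expectation is determined by the joint distributions of $2\rho+1$ outcomes.

*Lower bound.* Suppose that an attribution satisfying (A1) and (A3′) has finite order $r\le2\rho$. Lemma A.3 gives polynomials $p_\pi$ of degree at most $r$ such that $p_\pi$ vanishes on $\mathcal C_\rho\cap\mathcal D_\pi$ and
$$\sum_\pi p_\pi(F)=(1-F(\emptyset))F(\Pi)\qquad(F\in\mathcal C_\rho).$$
If $\rho=0$, the left side is constant and the right side is not, which is impossible.

If $\rho\ge1$, both sides have degree at most $2\rho$. By Lemma B.1 the identity holds for all $F$, and in particular $r\ge2$. By Lemma B.2,
$$(1-F(\emptyset))F(\Pi)=\sum_\pi\sum_{S\not\ni\pi}g_{\pi,S}\,q_{\pi,S},\qquad\deg q_{\pi,S}\le r-2.$$
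Substitute $F(S)=1-w_{|S|}$. Then $g_{\pi,S}$ becomes $w_{|S|}(1-w_{|S|+1})$, and Lemma B.3 gives $r\ge\lceil\log_2n\rceil+2$. ∎

**Proof of Proposition 4.1.** (1) Order the parents of every vertex. Order the paths into a vertex first by their last edge, and then recursively.

An initial segment $S$ of the paths into $V$ contains all paths through the first $j-1$ parents, an initial segment of those through the $j$-th, and no others, for some $j$. Thus
$$V^S=f_V\big((P_1)_x,\dots,(P_{j-1})_x,\ P_j^{S_{P_j}},\ (P_{j+1})_{x'},\dots,U_V\big).$$
Use two runs to record all variables under $x'$ and under $x$. By this recursion, each $Y^{S_i}$ then requires one evaluation of each mechanism along a single path. Binary search needs at most $\lceil\log_2n\rceil$ such runs.

Each subject yields a label in $\{0,1,\dots,n\}$, where $0$ means that no path is credited. By Massart (1990), the empirical distribution function of the labels is uniformly within $\sqrt{\log(2/\delta)/(2T)}$ of the truth, with probability at least $1-\delta$. Each component is a difference of two values of this function.

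(2) By Theorem 4.1 and its proof, two SCMs from Lemma A.1 have different components and $(\lceil\log_2n\rceil+1)$-equivalent distributions of $F$. Fix the natural treatment, the randomness of the design, and the records of earlier subjects. Any possible record of the next subject then specifies at most $\lceil\log_2n\rceil+1$ coordinates of $F$. The data therefore have the same distribution in both SCMs, for every sample size. ∎

## C Proofs for Section 5

Let $L=3^m$ and
$$\mathcal Z=\{z\in\{0,1\}^{\{0,\dots,L\}}:z_0=0,\ z_L=1\}.$$
For $1\le\ell\le L$, let $z^\ell\in\mathcal Z$ be the step $z^\ell_i=\mathbb I(i\ge\ell)$. We first show that low-degree nonnegative scores cannot locate a step. The proof follows a distinguished line of descent in a branching process, as in Lyons et al. (1995).

**Lemma C.1.** *Let $q_1,\dots,q_L$ be polynomials of degree at most $d$ that are nonnegative and have sum at most $1$ on $\mathcal Z$. Then*
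$$\min_\ell q_\ell(z^\ell)\le(3/4)^mB,\qquad B=\sum_{i\le d}\binom mi .$$

*Proof.* Call an interval *rising* if its left and right endpoints have values $0$ and $1$. Generate a random $z$ starting from the rising interval $[0,L]$.

Split each rising interval of length greater than one into thirds. Independently, give its four division points one of the patterns
$$0111,\qquad 0001,\qquad 0101,$$
each with probability $1/3$. Recurse on the rising thirds. Fill the interior of every other third with its left endpoint value.

An address $\sigma\in\{\text{first},\text{last}\}^m$ selects nested thirds ending in an interval $[\ell(\sigma)-1,\ell(\sigma)]$. Distinct addresses give distinct values of $\ell(\sigma)$. Call $\sigma$ *alive* if all its intervals are rising. This has probability $(2/3)^m$.

Condition on $\sigma$ being alive. Let $\alpha_s$ indicate that the pattern at its $s$-th split is $0101$. Then $\alpha$ is uniform on $\{0,1\}^m$.

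For each split, draw in advance the filling that the other outer third will receive if it is rising. Given these fillings, every coordinate $z_i$ depends on at most one $\alpha_s$, namely that of the split at which $i$ leaves the interior of the selected interval. Hence
$$P_\sigma(\alpha)=\mathbb E\big[q_{\ell(\sigma)}(z)\mid\sigma\text{ alive},\alpha\big]$$
is a nonnegative polynomial of degree at most $d$. When $\alpha=0$, the string is $z^{\ell(\sigma)}$.

The function $P_\sigma$ has at most $B$ nonzero Fourier–Walsh coefficients. Each has absolute value at most $\mathbb E|P_\sigma|=\mathbb EP_\sigma$. Therefore $P_\sigma(0)\le B\,\mathbb EP_\sigma$, and
$$1\ge\mathbb E\sum_\sigma\mathbb I(\sigma\text{ alive})\,q_{\ell(\sigma)}(z)=\Big(\frac23\Big)^m\sum_\sigma\mathbb EP_\sigma\ge\Big(\frac43\Big)^m\frac{\min_\ell q_\ell(z^\ell)}{B}.$$
This proves the claim. ∎

The next lemma is a form of the relation between degree and fractional block sensitivity (Kulkarni and Tal, 2016; Anshu et al., 2021). We include the argument for completeness.

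**Lemma C.2.** *Let $I$ be finite, and let $\psi:\{0,1\}^I\to[0,1]$ have degree at most $D$. Let $v$ be fixed and $v'$ random, with $\mathbb P(v'_i\ne v_i)\le\eta$ for every $i$, where $\eta>0$. Then*
$$|\mathbb E\psi(v')-\psi(v)|\le5D^2\eta.$$

*Proof.* After complementing coordinates, assume $v=0$. Take independent copies $v^1,v^2,\dots$ of $v'$. By the strong law, we can fix a realization such that $K^{-1}\sum_{j\le K}\psi(v^j)\to\mathbb E\psi(v')$, and $\sum_{j\le K}v^j_i\le2\eta K$ for all $i$ and all large $K$.

Let $h=\lceil\sqrt{5\eta K}\rceil$, and let $T_h$ be the Chebyshev polynomial of degree $h$. The largest $\xi$ with $T_h(\xi)=-1$ satisfies $1-\xi\le5/h^2$. Thus
$$R(s)=\tfrac12\big(1-T_h(1-(1-\xi)s)\big)$$
has $R(0)=0$, $R(1)=1$, and values in $[0,1]$ on $[0,2\eta K]$.

The multilinear polynomial $\psi$ maps $[0,1]^I$ into $[0,1]$. So
$$\Psi(w)=\psi\Big(\big(R(\textstyle\sum_{j\le K}w_jv^j_i)\big)_{i\in I}\Big)$$
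maps $\{0,1\}^K$ into $[0,1]$ and has degree at most $Dh$.

Let $P(t)$ be the mean of $\Psi$ under independent Bernoulli$(t)$ inputs. Then $P$ has degree at most $Dh$ and maps $[0,1]$ into $[0,1]$. The Markov brothers' inequality gives $|P'(0)|\le D^2h^2$. On the other hand, $P'(0)=\sum_{j\le K}(\psi(v^j)-\psi(0))$. Divide by $K$ and let $K\to\infty$. ∎

We now embed the problem of locating a step in the problem of attributing PNS.

**Lemma C.3.** *Let $L^8\le n$. Let an attribution satisfy (A1), (A2), and (A3), and have order at most $D$. Then there are disjoint sets $A_1,\dots,A_L\subseteq\Pi$ and response functions $(F_z)_{z\in\mathcal Z}$ such that:*

1. *for each $S$, the map $z\mapsto F_z(S)$ is a constant or a coordinate of $z$;*
2. *$F_z(\emptyset)=0$ and $F_z(\Pi)=1$;*
3. *$a_{A_\ell}(u_{F_{z^\ell}})\ge1-\zeta$ for every $\ell$, where $\zeta=30L^2D^2e^{-L/2}$.*

*Proof.* For each $\ell$, independently draw $L^3$ paths uniformly with replacement, and let $A_\ell$ be the set of paths drawn. For $S\subseteq\Pi$, let $t(S)=L|S|/n$. Let $t_\ell(S)$ be $L$ times the fraction of the $\ell$-th sample that lies in $S$. Define
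$$Q_\ell(S)=\mathbb I\big(t_\ell(S)\ge\ell-\tfrac12\big).$$
We have $Q_\ell(\emptyset)=0$ and $Q_\ell(\Pi)=1$, and all paths outside $A_\ell$ are inert for $Q_\ell$. By (A1) and (A3), $a_{A_\ell}(u_{Q_\ell})=1$.

Let $E(S)=\{\ell:|t_\ell(S)-t(S)|\ge\frac12\}$. For fixed $S$ and $\ell$, Hoeffding's inequality gives $\mathbb P(\ell\in E(S))\le2e^{-L/2}$.

Put $j(S)=\max\{1,\lceil t(S)\rceil\}$, so that $j(S)-1\le t(S)\le j(S)$. Define
$$F_z(S)=\begin{cases}z_{\,j(S)-1+Q_{j(S)}(S)}&\text{if }E(S)=\emptyset,\\ Q_{\min E(S)}(S)&\text{otherwise.}\end{cases}$$
Property 1 is immediate. Property 2 holds because $E(\emptyset)=E(\Pi)=\emptyset$ and the corresponding indices are $0$ and $L$.

We claim that $F_{z^\ell}(S)=Q_\ell(S)$ whenever $E(S)\subseteq\{\ell\}$. If $E(S)=\{\ell\}$, this is the definition. If $E(S)=\emptyset$, there are three cases.

- If $j(S)=\ell$, then $F_{z^\ell}(S)=z^\ell_{\ell-1+Q_\ell(S)}=Q_\ell(S)$.
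- If $j(S)>\ell$, then $t_\ell(S)>t(S)-\frac12\ge\ell-\frac12$, and both values are $1$.
- If $j(S)<\ell$, then $t_\ell(S)<t(S)+\frac12\le\ell-\frac12$, and both values are $0$.

Condition on the $\ell$-th sample. The other samples are independent of it, so each coordinate of $F_{z^\ell}$ differs from that of $Q_\ell$ with probability at most $2Le^{-L/2}$.

The map $F\mapsto a_{A_\ell}(u_F)$ takes values in $[0,1]$ by (A1) and (A2). It has degree at most $D$ by Lemma A.3. Applying Lemma C.2 and summing over $\ell$ gives
$$\mathbb E\sum_\ell\big(1-a_{A_\ell}(u_{F_{z^\ell}})\big)\le10L^2D^2e^{-L/2}=\zeta/3 .$$
The summands are nonnegative, so property 3 fails with probability at most $1/3$.

Some two of the $L^4$ draws coincide with probability at most $L^8/(2n)\le1/2$. Hence some realization has disjoint sets $A_\ell$ and satisfies all three properties. ∎

**Proof of Theorem 5.1.** Set
$$m=\Big\lfloor\frac{\log_3n}{8}\Big\rfloor,\quad L=3^m,\quad D=\lfloor\exp(n^{1/10})\rfloor,\quad r=\Big\lfloor\frac{\log_2n}{1000}\Big\rfloor,\quad\gamma=n^{-1/200}.$$
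Since $L>n^{1/8}/3$, the number $\zeta$ in Lemma C.3 decreases faster than any power of $n$. For large $n$ we have $m\ge(\log_2n)/13$, and therefore
$$2r\le m/30,\qquad\gamma-2\zeta>2\cdot2^{-m/10}.\tag{1}$$

Take $A_\ell$ and $F_z$ from Lemma C.3. For $\varepsilon\in\{-1,1\}^L$, let
$$A^\varepsilon=\bigcup_{\ell:\,\varepsilon_\ell=1}A_\ell,\qquad f_\varepsilon(z)=2a_{A^\varepsilon}(u_{F_z})-1\in[-1,1].$$
The sets $A_\ell$ are disjoint, and the scores are nonnegative with sum one. Hence $\varepsilon_\ell f_\varepsilon(z^\ell)\ge1-2\zeta$ for all $\ell$.

Suppose that for every $\varepsilon$ there is a polynomial $p_\varepsilon$ of degree at most $r$ with $|f_\varepsilon-p_\varepsilon|\le1-\gamma$ on $\mathcal Z$. Then $|p_\varepsilon|\le2$ and $\varepsilon_\ell\,p_\varepsilon(z^\ell)\ge\gamma-2\zeta$. With $\varepsilon$ uniform, define
$$q_\ell(z)=\tfrac14\big(\mathbb E_\varepsilon[\varepsilon_\ell\,p_\varepsilon(z)]\big)^2 .$$
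These polynomials are nonnegative and have degree at most $2r$. By Bessel's inequality, $\sum_\ell q_\ell\le\frac14\mathbb E_\varepsilon[p_\varepsilon^2]\le1$. By (1), $q_\ell(z^\ell)>2^{-m/5}$ for every $\ell$.

The binary entropy of $1/30$ is less than $0.211$, and $\log_2(4/3)>0.415$. Lemma C.1 and (1) therefore give
$$\min_\ell q_\ell(z^\ell)\le(3/4)^m\,2^{0.211m}\le2^{-m/5},$$
a contradiction.

Thus some $f_\varepsilon$ is at distance greater than $1-\gamma$ from all polynomials of degree at most $r$. By Lemma A.2, there are $r$-equivalent distributions $\mu,\nu$ on $\mathcal Z$ such that, with $A=A^\varepsilon$,
$$\mathbb E_\mu\big[a_A(u_{F_z})\big]-\mathbb E_\nu\big[a_A(u_{F_z})\big]>1-\gamma .$$
Both expectations lie in $[0,1]$, which gives conclusion 3.

By property 1 of Lemma C.3, the induced distributions of $F_z$ are $r$-equivalent. Lemma A.1 then gives conclusion 2 and the independence of the exogenous variables. Property 2 of Lemma C.3 gives conclusion 1.

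Finally, $\gamma<1/2$ for large $n$. An attribution of order at most $r$ would meet the hypotheses and have the same components in both SCMs, contradicting conclusion 3. Together with Proposition 3.1, this shows that the minimum order is $\Theta(\log n)$. ∎

**Proof of Corollary 5.1.** For the lower bounds, let each mediator copy one of its parents, with $X$ coded as $\mathbb I(X=x)$. Each parent of $Y$ then carries the treatment value of exactly one path, and the other $n-d$ paths are inert. Lemma A.1 holds for response functions of these $d$ paths. Inert paths have score zero under either (A3) or (A3′), so both proofs apply with $d$ in place of $n$.

For the upper bound, switch on the paths in $d$ groups according to their last edge, and run the binary search over these groups. It finds a parent $P$ whose change from $P_{x'}$ to $P_x$ brings about the event.

Now switch on the paths into $P$ in a fixed order, and take the first one at which $P$ changes. Since $P$ is binary, or is $X$ itself, it changes from $P_{x'}$ to $P_x$. The extension of this path by $P\to Y$ therefore helps. Give it score one.

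This last choice uses no counterfactual of $Y$, so the order is at most $\lceil\log_2d\rceil+2$. The degree reduction in the proof of Theorem 4.1 applies to the chain of groups and gives the bound $2\rho+1$. ∎
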